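# Characterizing Factual Recall in One-Layer Transformers via a Hall Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can store facts in attention as well as in their MLPs, but it has not been known when one can stand in for the other. We settle this for one-layer transformers with fixed random embeddings and uniformly random answers, up to logarithmic factors and factors polynomial in the prompt length. The result covers every set of prompts, every number of answers, and every model shape with at least polylogarithmically many heads and dimensions. Facts can be stored exactly when every subset of them sees at least as many parameters as it has facts. The number of visible parameters is an explicit sum of four terms, one for each of the value matrices, the output matrices, and the two MLP matrices. Our construction uses weights of polylogarithmic bit length, and our lower bound holds for arbitrary real weights. It follows that attention alone is as efficient as an MLP when tokens and answers are plentiful, even if relations share their answers, and that it can be polynomially worse otherwise. We also show that a small MLP which stores no facts can raise the capacity of attention by a polynomial factor, and we obtain matching scaling laws for arbitrary fact frequencies.

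## 1 Introduction

A language model that completes "The mother of Irène Joliot-Curie is" with "Marie Curie" has retrieved a fact from its weights. Which weights can hold such a fact? Intervention studies point to the MLPs [17]. Yet Allen-Zhu and Li [1] found that transformers trained without any MLP store about as much per parameter as ordinary ones.

Nichani, Lee and Bietti [18] gave a theoretical account of this flexibility. They proved that a one-layer transformer can store a subject–relation table either in its attention layer or in its MLP. In their attention construction, the subject and the relation each vote for all of their answers, and the correct answer is the only one to receive two votes. This requires different relations to have disjoint answer sets. It does not apply to the example above, where "mother" shares its answers with "spouse" and the subject spans several tokens. Their lower bounds count bits, and so do not distinguish between models of equal size and different shape.

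In this work, we characterize which sets of facts a one-layer transformer of a given shape can store. Throughout, "up to logarithmic factors" also allows factors polynomial in the prompt length. Our contributions are the following:

- In Section 3, we define the number $P(Y)$ of parameters that are *visible* to a set of prompts $Y$. It can be much smaller than the parameter count.
- In Section 4, we prove our main theorem. All facts can be stored whenever $|Y|\le P(Y)$ for every subset $Y$, up to logarithmic factors. Each of the four kinds of weight matrix serves as an associative memory, and their capacities add.
- In Section 5, we prove that the same condition is necessary, even with infinite precision.
- In Section 6, we work out when attention can replace the MLP. We also derive scaling laws with matching upper and lower bounds, addressing a question raised in [18].

## 2 Related Work

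**Associative memories.** Outer-product memories go back to Kohonen [15], and were analyzed with random embeddings in [6, 18]. The sharp capacity of a linear memory is now known [2, 10]. MLP constructions storing $N$ facts with $O(N\log N)$ parameters are given in [8, 9]. These results concern a single memory with one embedding per key, and we do not improve their constants or logarithms. Our problem is different because prompts share tokens and the memory includes softmax attention. Ravfogel et al. [21] handle shared answers by storing the facts in learned embeddings, whereas our embeddings are independent of the facts.

**Memorization in attention.** Consider $H$ heads of dimension $d_h$ in embedding dimension $d$. Improving on Mahdavi et al. [16], Dana et al. [7] store $Hd_h+d$ arbitrary associations. This is about a factor $d$ below the parameter count. For random answers, we gain this factor whenever it can be gained. Rajaraman et al. [20] show that a typical Boolean function of $k$ bits needs $2^k/\mathrm{poly}(k)$ heads. That setting corresponds to one prompt set, two answers, and no MLP.

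**Techniques.** Huben and Morris [14] observed that attention to a fixed token can act as a neuron. Partial fractions across heads were used in [20] to compute parity. We use them to compute random Fourier features [19] multiplied by a matrix. Differences of nearby ReLUs were used for memorization in [5]. Our assignment of facts to memories is a flow version of Hall's theorem [12]. The lower bound uses sign-pattern counting [23, 11, 3], applied to attention in [20], together with the substitution of exponentiated weights from [4].

## 3 A General Task for Factual Recall

### 3.1 The Task

Let $X$ be any family of $N$ distinct prompts, each a set of $k$ tokens. The answers $f(x)$, $x\in X$, are independent and uniform on $[M]$, where $M\ge2$. For $Y\subseteq X$, let $v(Y)$ be the number of distinct tokens occurring in $Y$.

A subject–relation table is the case $k=2$. Ordered strings, such as multi-token names, are included by treating each (position, symbol) pair as a token. Unlike in [18], all prompts share one answer set and there are no noise tokens.

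### 3.2 The Model

We use the architecture of [18], with the ReLU activation $\sigma$. The token embeddings $\varphi(z)$ and answer embeddings $u_y$ are independent and uniform on $\{\pm d^{-1/2}\}^d$. Each prompt is followed by an EOS token. We embed EOS as the unit vector in one extra coordinate, so the model operates in $\mathbb R^{d+1}$.

Head $h\in[H]$ has matrices $W_K^{h},W_Q^{h},W_V^{h},W_O^{h}\in\mathbb R^{d_h\times(d+1)}$, where $1\le d_h\le d$. The query is always EOS. Hence the first two matrices enter only through $\kappa_h=W_K^{h\top}W_Q^h\varphi(\mathrm{EOS})$, which can be any vector. The MLP has width $m\ge0$ and matrices $W_{\rm in},W_{\rm out}\in\mathbb R^{m\times(d+1)}$. The model computes

$$
A(x)=\sum_{h=1}^H W_O^{h\top}W_V^h\,
\frac{\sum_{z\in x\cup\{\mathrm{EOS}\}}e^{\langle\kappa_h,\varphi(z)\rangle}\varphi(z)}{\sum_{z\in x\cup\{\mathrm{EOS}\}}e^{\langle\kappa_h,\varphi(z)\rangle}},
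\qquad
F(x)=A(x)+W_{\rm out}^\top\sigma(W_{\rm in}A(x)).
$$

It *recalls* $x$ if $f(x)$ is the unique maximizer of the logit $\langle u_y,F(x)\rangle$.

### 3.3 Visible Parameters

For each matrix, we multiply the number of input directions that $Y$ can excite by the number of output directions that can affect the logits. The attention output is read by $M$ answers and $m$ neurons, so only

$$D=\min(d,\,M+m)$$

of its directions matter. For nonempty $Y$ with $v=v(Y)$, define

$$
\begin{aligned}
P_V(Y)&=H\cdot\min(d,v)\cdot\min(d_h,D), &
P_O(Y)&=H\cdot\min(d_h,v)\cdot D,\\
P_{\rm in}(Y)&=m\cdot\min(d,\,Hd_h,\,Hv), &
P_{\rm out}(Y)&=m\cdot\min(d,M).
\end{aligned}
$$

The number of parameters visible to $Y$ is

$$P(Y)=P_V(Y)+P_O(Y)+P_{\rm in}(Y)+P_{\rm out}(Y),$$

with $P(\emptyset)=0$. Finally, let

$$\ell=\log\big(kNMdH(m+2)\big),\qquad \Lambda=(k\ell)^C,$$

where $C$ is a sufficiently large absolute constant.

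## 4 Transformers Can Use All Their Visible Parameters

**Assumption 1.** $H\ge\Lambda$, $d\ge\Lambda$, and either $m=0$ or $m\ge\Lambda$.

**Theorem 1 (Construction).** *Suppose Assumption 1 holds. Let $I\subseteq\{V,O,\mathrm{in},\mathrm{out}\}$, and suppose that*

$$|Y|\le\frac1\Lambda\sum_{i\in I}P_i(Y)\qquad\text{for every nonempty }Y\subseteq X.\tag{1}$$

*Then a randomized construction yields, with probability at least $1-e^{-\ell}$, a transformer that recalls every prompt in $X$. Only the matrices named in $I$ depend on the answers, and each weight has at most $\Lambda$ bits.*

The probability is over the embeddings, the answers and the construction. The proof is given in Appendix A.

**Remarks.** The theorem makes no assumption on how the prompts overlap. The restriction on $m$ is harmless: deleting the MLP lowers $P$ by a factor of at most $1+3m$, so a width $0<m<\Lambda$ costs only another factor $4\Lambda$. Some restriction on $H$ is to be expected. With one head and no MLP, the gap between two logits on $\{s,r\}$ has the sign of a sum $a_s+b_r$. Such a model cannot store a $2\times2$ checkerboard of answers in any dimension.

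**Proof Sketch.** A head is a ratio of two functions that are additive over tokens, so prompts with common tokens interfere strongly. We remove this interference in three steps.

First, we group the heads. The heads in a group differ in their attention pattern only through the score given to EOS. A partial fraction identity shows that a polylogarithmic group can compute

$$\gamma(x)\,T\sum_{z\in x}\varphi(z)$$

for any matrix $T$ of rank $d_h$. Here $\gamma$ is a random scalar *gate* whose values on distinct prompts are nearly uncorrelated, even if the prompts differ in one token. A group of ReLU neurons computes a similar gate with a rank-one matrix.

Second, we build an outer-product memory from gated random projections in each of the four kinds of matrix. A fact is filed under one of its tokens, which we call its *anchor*. Each memory has one budget for its total number of facts and another for the number of facts per anchor.

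Third, we assign each fact a memory and an anchor. This is a flow problem, and (1) is its cut condition.

When $M$ is small, the MLP has a second role. Its gates give each prompt its own nearly orthogonal copy of the answer embeddings. Attention can then use about $\min(d,m)$ output directions instead of $M$.

## 5 Lower Bounds

**Theorem 2.** *There is an absolute constant $C'$ such that the following holds for every shape, every realization of the embeddings, and every nonempty $Y\subseteq X$. With probability at least $1-e^{-2\ell}$ over the answers, no choice of real weights recalls more than a fraction*

$$\frac1M+C'\sqrt{\frac{\ell\,P(Y)}{|Y|}}$$

*of the prompts in $Y$.*

The proof is given in Appendix B. We take $C$ large enough that $C'\sqrt{\ell/\Lambda}\le1/4$. Under Assumption 1, storage is then governed by a single number, the load

$$\rho=\max_{\emptyset\ne Y\subseteq X}\frac{|Y|}{P(Y)}.$$

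With high probability, **all facts can be stored if $\rho\le1/\Lambda$, and they cannot if $\rho\ge\Lambda$.**

## 6 The Trade-off Between Attention and the MLP

Assumption 1 is in force throughout this section. Each statement holds with probability at least $1-2/N$. Proofs are given in Appendix C.

### 6.1 When Attention Can Replace the MLP

Let $P_{\rm tot}=d(Hd_h+m)$, which is the parameter count up to a constant. The experiments of [18] suggested that only this total matters. With many shared answers, this is true of every table, complete or not.

**Corollary 1.** *Let $k=2$ and $M\ge d$. Then $X$ can be stored if $N\le P_{\rm tot}/\Lambda$, and cannot be stored if $N\ge2\Lambda P_{\rm tot}$.*

In particular, attention alone stores $Hd_hd/\Lambda$ such facts. In other regimes the shape matters. Call $X$ a *complete table* if it consists of all ways to choose one token from each of $k$ disjoint sets.

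**Corollary 2.** *A complete table can be stored if $N\le P(X)/(k\Lambda)$, and cannot be stored if $N\ge\Lambda P(X)$. Up to a factor of two,*

$$
P(X)=\begin{cases}
Hd\min(d_h,\,M+m)+m\min(d,\,Hd_h+M)&\text{if }v(X)\ge d,\\
Hd\min(d_h,\,v(X))+md&\text{if }M\ge d.
\end{cases}
$$

Thus an attention-only model loses a factor $d_h/M$ when answers are few, and a factor $d_h/v(X)$ when tokens are few. The table below takes $H=d_h=\sqrt d$, so that every row has $\Theta(d^2)$ parameters.

| Prompts | Answers $M$ | MLP width $m$ | Capacity, up to logarithms |
|---|---|---|---|
| subject–relation, $d$ subjects | $\ge\sqrt d$ | $0$ | $d^2$ |
| subject–relation, $d$ subjects | $2$ | $0$ | $d^{3/2}$ |
| subject–relation, $d$ subjects | $2$ | $\sqrt d$ | $d^2$ |
| binary strings of length $\log_2N$ | $\ge d$ | $0$ | $d^{3/2}$ |
| binary strings of length $\log_2N$ | $\ge d$ | $d$ | $d^2$ |

### 6.2 An MLP That Is Necessary but Stores Nothing

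Between the second and third rows, $O(d^{3/2})$ extra parameters add nearly $d^2$ facts. None of these facts needs to be in the MLP.

**Corollary 3.** *Let $d$ be a large square, $H=d_h=m=\sqrt d$, and $M=2$. Consider the complete table with $d$ subjects and $\lfloor d/(\log d)^{C+1}\rfloor$ relations.*

1. *It is stored by a transformer in which only the value matrices depend on the answers.*
2. *If the MLP is deleted, every choice of attention weights has accuracy at most $\frac12+d^{-1/4}\,\mathrm{polylog}\,d$.*

Ablating the MLP therefore destroys recall even after retraining, although the MLP's weights are statistically independent of the answers. This is a provable instance of the gap between localization and storage suggested by the experiments in [13].

### 6.3 Scaling Laws

Now let prompts be drawn from a distribution $p$ on $X$, and allow the model to be too small to recall them all. Let $\mathcal E^*$ be the infimum, over weights, of the probability of drawing a prompt that is not recalled. Put $X_t=\{x:p(x)>t\}$ and

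$$\mathcal E(\lambda)=\int_0^1\max_{Y\subseteq X_t}\big(|Y|-\lambda P(Y)\big)\,dt .$$

**Theorem 3.** *For every $X$ and $p$, we have $\frac14\mathcal E(\Lambda)\le\mathcal E^*\le\mathcal E(1/\Lambda)$.*

**Corollary 4.** *Let $M\ge d$, and let $X$ be a complete subject–relation table with at least $6\Lambda P_{\rm tot}$ subjects and at least $6\Lambda P_{\rm tot}$ relations. Suppose $p(s,r)\propto s^{-\alpha}r^{-\beta}$ for fixed $\alpha,\beta>1$. Then $\mathcal E^*=P_{\rm tot}^{\,1-\min(\alpha,\beta)}$ up to logarithmic factors.*

## 7 Discussion

We have shown that counting parameters on subsets of the facts is the only obstruction to storage in a one-layer transformer, up to logarithmic factors. The count determines when attention and the MLP are interchangeable and when attention needs the MLP.

The result concerns what the model can represent. Our gates use large weights that nearly cancel, and we do not claim that gradient descent finds them. We have not optimized $\Lambda$, and we do not treat the cost of filtering noise tokens. It would be interesting to find the corresponding count for deeper models, where the dimension visible to a matrix can grow from layer to layer. Another direction is to allow queries that depend on the prompt, so that the key and query matrices can serve as memories too.

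## A Proofs for Section 4

### A.1 Preliminaries

Let $\tau=\lceil C_0k\ell\rceil$ for a large absolute constant $C_0$. In this appendix, $\tilde O(\cdot)$ hides a factor $\tau^{O(1)}$ whose exponent does not depend on $C$. The constant $C$ is chosen last.

Call an event *likely* if it fails with probability at most $2e^{-c\tau}$, where $c>0$ is absolute. We will intersect $e^{O(\ell)}$ likely events. For large $C_0$, they all hold with probability at least $1-e^{-\ell}$.

For $a\in\mathbb R^d$ and $n\le d$, write $a^{(n)}=\sqrt{d/n}\,(a_1,\dots,a_n)$. Let $r=\tau^3$ and $d'=\lfloor d/2\rfloor$. Let $a,b$ be the embeddings of two different tokens or answers, and let $n\in\{r,d',d\}$. By Hoeffding's inequality, it is likely that

$$|\langle a^{(n)},b^{(n)}\rangle|\le\sqrt{\tau/n}.\tag{2}$$

Fix embeddings that satisfy (2). The vector $e_x=\sum_{z\in x}\varphi(z)$ satisfies

$$\|e_x\|\le k,\qquad\langle e_x,\varphi(z)\rangle=\mathbf 1(z\in x)+\tilde O(d^{-1/2}).\tag{3}$$

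Call $\hat e_x=e_x^{(r)}$ the *fingerprint* of $x$. If $x\ne x'$, their symmetric difference has size $j\in[2,2k]$, so

$$\|\hat e_x-\hat e_{x'}\|^2\ge j-j^2/\tau\ge1.\tag{4}$$

We call coordinates $d'+1,\dots,d$ of $A(x)$ the *scratch space*. The MLP reads only these coordinates. Everything written there is scaled by $e^{-\tau^2}$, and $W_{\rm in}$ undoes the scaling. A head with $\kappa_h=0$ averages its input to $(e_x+\varphi(\mathrm{EOS}))/(k+1)$. We use $r+1$ such heads to write $\hat e_x$ and the constant $1$ exactly into the scratch space.

### A.2 Assigning Facts to Memories

Each term has the form $P_i(Y)=\min(A_i,\,B_i\,v(Y))$, with the following budgets.

| $i$ | $A_i$ | $B_i$ |
|---|---|---|
| $V$ | $Hd\min(d_h,D)$ | $H\min(d_h,D)$ |
| $O$ | $HDd_h$ | $HD$ |
| in | $m\min(d,Hd_h)$ | $m\min(d,H)$ |
| out | $m\min(d,M)$ | $m\min(d,M)$ |

**Lemma 1.** *Under (1), there are a partition $X=\bigcup_{i\in I}X_i$ and anchors $\pi(x)\in x$ such that $|X_i|\le2A_i/\Lambda$ and each token anchors at most $2B_i/\Lambda$ prompts of $X_i$.*

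*Proof.* Build a network with the following edges:

- from the source to each $x\in X$, with capacity $1$;
- from $x$ to $(z,i)$ for each $z\in x$ and $i\in I$, with infinite capacity;
- from $(z,i)$ to $i$, with capacity $\lceil B_i/\Lambda\rceil$;
- from $i$ to the sink, with capacity $\lceil A_i/\Lambda\rceil$.

Consider a finite cut, and let $Y$ be the set of prompts on its source side. Every $(z,i)$ with $z$ occurring in $Y$ is also on that side. Depending on its own side, node $i$ contributes at least $A_i/\Lambda$ or at least $B_iv(Y)/\Lambda$. The cut therefore has capacity at least

$$N-|Y|+\frac1\Lambda\sum_{i\in I}\min(A_i,B_iv(Y)).\tag{5}$$

By (1), this is at least $N$. An integral maximum flow thus routes every $x$ through some $(z,i)$. Put $x$ in $X_i$ and set $\pi(x)=z$. Every nonzero budget is at least $\Lambda$, so rounding up costs at most a factor of two. ∎

The assignment does not depend on the embeddings or the answers. Write $\iota(x,x')=\mathbf 1(\pi(x')\in x)$. For every $x\in X$,

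$$\sum_{x'\in X_i}\iota(x,x')\le2kB_i/\Lambda.\tag{6}$$

### A.3 Gates

Draw $g\sim\mathcal N(0,\tau I_r)$ and an independent $\theta$ uniform on $[0,2\pi]$. Set $\vartheta(x)=\langle g,\hat e_x\rangle+\theta$. A *cosine gate* is $\gamma(x)=\sqrt2\cos\vartheta(x)$. A *sign gate* is $\gamma(x)=\operatorname{sign}\cos\vartheta(x)$.

**Lemma 2.** *For either kind of gate, $\mathbb E\gamma(x)^2=1$, and $0\le\mathbb E\gamma(x)\gamma(x')\le e^{-\tau/2}$ for $x\ne x'$.*

*Proof.* As a function of $\vartheta$, the gate has Fourier coefficients $a_n$ with $a_0=0$ and $\sum_n|a_n|^2=1$. Averaging over $\theta$ and then over $g$ gives

$$\mathbb E\gamma(x)\gamma(x')=\sum_{n\ne0}|a_n|^2\exp\big(-n^2\tau\|\hat e_x-\hat e_{x'}\|^2/2\big).$$

Now apply (4). ∎

Let $s_z=\langle g,\varphi(z)^{(r)}\rangle$. For each token $z$ and prompt $x$, it is likely that

$$|s_z|\le\tau,\qquad\operatorname{dist}\big(\vartheta(x),\tfrac\pi2+\pi\mathbb Z\big)\ge e^{-\tau}.\tag{7}$$

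The next two lemmas assume (7) and use $\varepsilon=e^{-\tau^3}$.

**Lemma 3 (Gates from heads).** *Let $\gamma$ be a cosine gate, and let $T$ be a linear map on $\mathbb R^d$ of rank at most $d_h$. There are $\tau^3$ heads whose total output is within $e^{-\tau^2}\|T\|$ of $\gamma(x)Te_x$ for every $x\in X$. Their output–value matrices are multiples $c_jT$ with $|c_j|\le\exp(\tau^{O(1)})$. The keys and the $c_j$ do not depend on $T$.*

*Proof.* Let $q=\tau^3$, and extend $T$ by zero on the EOS coordinate. Head $j\in[q]$ gives each token $z$ the score $\varepsilon s_z$, and gives EOS the score $\log j$. Its output is

$$\frac{c_j\,T\psi}{j+\xi},\qquad\text{where}\quad\psi=\sum_{z\in x}e^{\varepsilon s_z}\varphi(z),\quad\xi=\sum_{z\in x}e^{\varepsilon s_z}.$$

Let $\mathsf p$ be the Taylor polynomial of degree $q-1$ of $s\mapsto\sqrt2\cos(s+\theta)$ at $0$. Partial fractions give the following identity in $\xi$:

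$$\sum_{j=1}^q\frac{c_j}{j+\xi}=\mathsf p\Big(\frac{\xi-k}{\varepsilon}\Big)\prod_{n=1}^q\frac{n+k}{n+\xi},
\qquad
c_j=\mathsf p\Big(\frac{-j-k}{\varepsilon}\Big)\frac{\prod_{n=1}^q(n+k)}{\prod_{n\ne j}(n-j)}.$$

These coefficients satisfy the stated bound. By (7),

$$\frac{\xi-k}{\varepsilon}=\langle g,\hat e_x\rangle+O(\varepsilon k\tau^2),\qquad
\|\psi-e_x\|=O(\varepsilon k\tau),\qquad
\prod_{n=1}^q\frac{n+k}{n+\xi}=1+O(\varepsilon qk\tau).$$

Also $|\langle g,\hat e_x\rangle|\le k\tau\le\tau^2$. On $|s|\le\tau^2+1$, the Taylor error is at most $\sqrt2(\tau^2+1)^q/q!\le2\varepsilon$. The total error is therefore $\tilde O(\varepsilon)\|T\|\le e^{-\tau^2}\|T\|$. ∎

**Lemma 4 (Gates from neurons).** *Let $\gamma$ be a sign gate and $o\in\mathbb R^d$. Let $\alpha(x)$ be a linear function of the scratch space with $|\alpha(x)|\le e^{\tau^2}$ on $X$. There are at most $\tau^3$ neurons whose total output is exactly $\gamma(x)\alpha(x)o$ on $X$. The function $\alpha$ enters only $W_{\rm in}$, and $o$ enters only $W_{\rm out}$.*

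*Proof.* Let $\operatorname{tri}(t)=\int_0^t\operatorname{sign}\cos s\,ds$. Since $|\varepsilon\alpha(x)|<e^{-\tau}$, condition (7) gives

$$\gamma(x)\alpha(x)=\varepsilon^{-1}\big[\operatorname{tri}(\vartheta(x)+\varepsilon\alpha(x))-\operatorname{tri}(\vartheta(x))\big].$$

Both arguments lie in $[-2\tau^2,2\tau^2]$. On that interval, $\operatorname{tri}$ is a constant plus a combination of $O(\tau^2)$ shifted ReLUs with bounded coefficients. The constant cancels in the difference. The scratch space contains $\hat e_x$ and $1$, so each preactivation is a linear function of it. ∎

A *bank* on $\mathbb R^n$ of size $J$ and rank $h$ consists of gates $\gamma_1,\dots,\gamma_J$ and matrices $G_1,\dots,G_J\in\mathbb R^{h\times n}$ with $\mathcal N(0,1/h)$ entries, all independent. It assigns to each prompt the matrix $\Psi_x\in\mathbb R^{Jh\times n}$ obtained by stacking the blocks $J^{-1/2}\gamma_j(x)G_j$. All banks below are independent of each other and of the answers.

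**Lemma 5.** *Let $J\le e^\tau$. For fixed $x,x'\in X$ and $a,b\in\mathbb R^n$, it is likely that*

$$\big|\langle\Psi_xa,\Psi_{x'}b\rangle-\mathbf 1(x=x')\langle a,b\rangle\big|\le\frac{2\tau}{\sqrt J}\Big(|\langle a,b\rangle|+\frac{\|a\|\|b\|}{\sqrt h}\Big).$$

*Proof.* We use Bernstein's inequality in the following form [22, Section 2.8]. An average of $J$ i.i.d. variables of subexponential norm at most $s$ deviates from its mean by $ts/\sqrt J$ or more with probability at most $2e^{-c\min(t^2,t)}$.

Applied to the $h$ rows of $G_j$, it shows that $\langle G_ja,G_jb\rangle-\langle a,b\rangle$ has subexponential norm $O(\|a\|\|b\|/\sqrt h)$. Let $s$ denote the quantity in parentheses in the lemma. The variables $\gamma_j(x)\gamma_j(x')\langle G_ja,G_jb\rangle$ are then i.i.d. with subexponential norm $O(s)$. By Lemma 2, their mean is within $se^{-\tau/2}\le s/\sqrt J$ of $\mathbf 1(x=x')\langle a,b\rangle$. Apply Bernstein's inequality again to their average. ∎

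### A.4 Read-outs

Write $\operatorname{avg}_{y}$ for the uniform average over $y\in[M]$. A *read-out of width $Q$* is a family of vectors $w_{x,y}$, independent of the answers, such that

$$\langle w_{x,y},w_{x,y'}\rangle=\mathbf 1(y=y')+\tilde O(\Lambda^{-1/2}),\qquad
\operatorname{avg}_{y'}\langle w_{x,y},w_{x',y'}\rangle^2=\tilde O(1/Q)\quad(x\ne x').\tag{8}$$

In particular, $\|w_{x,y}\|\le2$. To *read out* a vector $a(x)$ is to add $\langle w_{x,y},a(x)\rangle$ to the logit of each $y$. There are two ways to do this.

**Direct read-out.** Take $w_{x,y}=u_y^{(d')}$. By (2), this has width $\min(d,M)$. Attention reads out $a(x)$ by writing $\sqrt{d/d'}\,a(x)$ into its first $d'$ coordinates.

**Gated read-out.** Take a bank $\Phi$ of sign gates on $\mathbb R^d$, of rank one and size $L\ge\lfloor\Lambda/\tau^4\rfloor$. Put $w_{x,y}=\Phi_xu_y$. By Lemma 5 and (2), this has width $L$. If $a(x)\in\mathbb R^L$ is a linear function of the scratch space, Lemma 4 lets the MLP read it out by producing

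$$\Phi_x^\top a(x)=L^{-1/2}\sum_{j=1}^L\gamma_j(x)a_j(x)G_j^\top.$$

The two attention memories share one read-out. If $m\le M$, it is the direct read-out. Otherwise it is a gated read-out of size $\lfloor\min(d,m)/\tau^4\rfloor$, and attention writes $a(x)$ into the scratch space. In both cases, (8) holds with $Q=D$.

### A.5 The Four Memories

We build memory $i$ only if $X_i$ is nonempty. Given its read-out, define the centered target

$$\tilde w_x=w_{x,f(x)}-\operatorname{avg}_yw_{x,y}.$$

For now, we ignore the error in Lemma 3 and the direct effect of the scratch space on the logits. On any prompt $x\in X$, memory $i$ will add

$$\sum_{x'\in X_i}\Big[K(x,y;x',f(x'))-\operatorname{avg}_{y'}K(x,y;x',y')\Big]\tag{9}$$

to the logit of $y$, where $K$ is independent of the answers. We verify three properties:

- **(a)** $K(x,y;x,y')=\mathbf 1(y=y')+\tilde O(\Lambda^{-1/2})$ for $x\in X_i$.
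- **(b)** $K(x,y;x',y')=\tilde O(\Lambda^{-1/2})$ for $x\in X$ and $x'\in X_i\setminus\{x\}$.
- **(c)** $\sum_{x'\in X_i\setminus\{x\}}\operatorname{avg}_{y'}K(x,y;x',y')^2=\tilde O(1/\Lambda)$ for $x\in X$.

**Memory in $W_O$.** Take a cosine bank $\Psi$ on $\mathbb R^d$ of size $J=\lfloor H/\tau^4\rfloor$ and rank $h=d_h$. Read out

$$a(x)=\Gamma\Psi_xe_x,\qquad\Gamma=\sum_{x'\in X_O}\tilde w_{x'}\big(\Psi_{x'}\varphi(\pi(x'))\big)^\top.\tag{10}$$

Splitting $\Gamma$ into column blocks gives $a(x)=J^{-1/2}\sum_j\gamma_j(x)\Gamma_jG_je_x$. Lemma 3 computes each summand, with $G_j$ in the value matrices and $\Gamma_j$ in the output matrices. Here

$$K=\langle w_{x,y},w_{x',y'}\rangle\,\langle\Psi_xe_x,\Psi_{x'}\varphi(\pi(x'))\rangle.$$

By Lemma 5 and (3), the second factor is $1+\tilde O(\Lambda^{-1/2})$ for $x=x'$. Since $h\le d$, it is $\tilde O\big((\iota(x,x')+h^{-1/2})/\sqrt J\big)$ for $x\ne x'$. This proves (a) and (b). By (6), (8) and Lemma 1, the sum in (c) is

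$$\tilde O\Big(\frac{B_i+A_i/h}{\Lambda JQ}\Big).\tag{11}$$

Here $B_O=A_O/h=HD$ and $Q=D$, so (c) follows.

**Memory in $W_{\rm in}$.** Let $H'=\min(H,d)$. Use (10) for $X_{\rm in}$ with a new cosine bank of size and rank

$$J=\lfloor H'/\tau^4\rfloor,\qquad h=\min(d_h,\lceil d/H'\rceil),$$

and a new gated read-out of size $Q=\lfloor m/\tau^4\rfloor$. We have $Jh\le2d/\tau^4$, so attention can write all of $\Psi_xe_x$ into the scratch space using Lemma 3. Then $a(x)$ is a linear function of the scratch space. By Lemma 4, $\Gamma$ enters only $W_{\rm in}$.

Properties (a) and (b) and the bound (11) follow as before. Moreover, $B_{\rm in}=mH'$ and $A_{\rm in}=m\min(d,H'd_h)\le mH'h$. This gives (c).

**Memory in $W_V$.** Take a cosine bank $\Psi$ of size $J=\lfloor H/\tau^4\rfloor$ and rank $d_h$ on the space containing the vectors $w_{x,y}$. Read out

$$a(x)=\Psi_x^\top\Gamma e_x,\qquad\Gamma=\sum_{x'\in X_V}\Psi_{x'}\tilde w_{x'}\,\varphi(\pi(x'))^\top.$$

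Splitting $\Gamma$ into row blocks gives $a(x)=J^{-1/2}\sum_j\gamma_j(x)G_j^\top\Gamma_je_x$. Lemma 3 applies, with $\Gamma_j$ in the value matrices. Here

$$K=\langle\Psi_xw_{x,y},\Psi_{x'}w_{x',y'}\rangle\,\langle e_x,\varphi(\pi(x'))\rangle.$$

Condition on the read-out and apply Lemma 5. Together with (3) and (8), this gives (a) and (b). For $x'\ne x$, it also bounds the mean square over $y'$ of the first factor by

$$\tilde O\Big(\frac{1/D+1/d_h}{J}\Big)=\tilde O(1/B_V).$$

By (3), (6) and Lemma 1, the squares of the second factor sum to $\tilde O\big((B_V+A_V/d)/\Lambda\big)=\tilde O(B_V/\Lambda)$. This gives (c).

**Memory in $W_{\rm out}$.** Take $w_{x,y}=u_y$, which satisfies (8) with $Q=\min(d,M)$. Take a sign bank on $\mathbb R^1$ of rank one and size $L=\lfloor m/\tau^4\rfloor$, so that $\Psi_x$ is a vector. Using Lemma 4 with $\alpha=1$, let the MLP output

$$\Gamma\Psi_x,\qquad\Gamma=\sum_{x'\in X_{\rm out}}\tilde w_{x'}\Psi_{x'}^\top.$$

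Then $\Gamma$ enters only $W_{\rm out}$, and $K=\langle u_y,u_{y'}\rangle\langle\Psi_x,\Psi_{x'}\rangle$. By Lemma 5, the second factor is $\mathbf 1(x=x')+\tilde O(L^{-1/2})$. This gives (a) and (b). The sum in (c) is $\tilde O\big(A_{\rm out}/(\Lambda LQ)\big)=\tilde O(1/\Lambda)$.

### A.6 Proof of Theorem 1

**Size.** There are at most three cosine banks, each of size at most $H/\tau^4$. Including the fingerprint, they use at most $3H/\tau+r+1\le H$ heads. There are at most three sign banks, which use at most $3m/\tau\le m$ neurons. The scratch space needs at most $r+1+3d/\tau^4\le d/2$ coordinates. All remaining weights are zero.

**Margin.** Condition on the embeddings and the banks, and sum (9) over the memories. Choose $C$ so large that the errors in (a) and (b) are at most $1/\tau$, and the sums in (c) total at most $1/\tau^2$.

Fix $x$ and $y$. The term $x'=x$ is within $2/\tau$ of $\mathbf 1(y=f(x))-1/M$. The other terms are independent, centered, and bounded by $2/\tau$. Their total variance is at most $1/\tau^2$. By Bernstein's inequality, their sum exceeds $1/4$ in absolute value with probability at most

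$$2\exp\Big(-\frac{1/32}{\tau^{-2}+(6\tau)^{-1}}\Big)\le2e^{-c\tau}.$$

Intersect these likely events over all $(x,y)$. Every correct logit then exceeds every competing logit by at least $1/2-4/\tau\ge1/3$.

**Neglected errors.** By Markov's inequality, it is likely that $\|G_j\|_F\le e^\tau$ for each $j$. All the matrices and vectors in Section A.5 then have norm $e^{O(\tau)}$, whatever the answers. In particular, the bound on $\alpha$ in Lemma 4 holds. The fingerprint is exact, so the sign gates are exact, and the errors from Lemma 3 pass linearly through the MLP. These errors and the direct effect of the scratch space change each logit by at most $e^{-\tau^2+O(\tau)}$. The margin remains at least $1/4$.

**Precision.** All weights have magnitude at most $\exp(\tau^{O(1)})$. Since softmax and ReLU are Lipschitz, the logits are $\exp(\tau^{O(1)})$-Lipschitz functions of the weights on this range. Rounding to a fixed grid of spacing $\exp(-\tau^{O(1)})$ therefore keeps the margin positive. Each weight then has $\tau^{O(1)}\le\Lambda$ bits.

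Finally, the answers enter only through the matrices $\Gamma$, and each of these lies in the weights named by its memory. ∎

## B Proofs for Section 5

We use the following form of Warren's theorem [23, 11]. A family of $s\ge1$ real polynomials of degree at most $\delta\ge1$ in $p$ variables takes at most $(8e\delta s)^p$ sign patterns in $\{-,0,+\}^s$.

*Proof of Theorem 2.* Write $v=v(Y)$ and $n=\min(d,v)$, and evaluate all $P_i$ at $Y$. We first describe the behavior of any transformer on $Y$ using at most $4P$ real variables.

**Keys.** If $v\le d$, take the $v+1$ exponentiated scores of each head as variables. Otherwise, multiply all exponentiated scores of head $h$ by $\exp(\sum_{j\le d}\kappa_{h,j}/\sqrt d)$, which leaves the softmax unchanged. The weight of token $z$ becomes

$$\prod_{j:\,\varphi(z)_j>0}e^{2\kappa_{h,j}/\sqrt d}.$$

This is a monomial of degree at most $d$ in $d$ variables. The weight of EOS is one more variable. In both cases, the keys use $H(n+1)\le2P_V$ variables.

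**Values.** Let $E$ be the span of the embeddings of EOS and of the tokens in $Y$, so that $\dim E\le n+1$. Let $U$ have rows $u_y^\top$, and let $T$ be $U$ stacked on top of $W_{\rm in}$. The restriction of $TW_O^{h\top}W_V^h$ to $E$ has rank at most

$$\varrho=\min(d_h,\,n+1,\,M+m),$$

and its range lies in that of $T$. It can therefore be written as $TO_hV_h$, with $V_h:E\to\mathbb R^\varrho$ and $O_h\in\mathbb R^{(d+1)\times\varrho}$. Note that $\varrho\le\min(d_h,D)$ and $\varrho\le2\min(d_h,v)$. The maps $V_h$ use at most $H\varrho(n+1)\le2P_V$ variables.

**Outputs and the first MLP layer.** Let $O=[O_1\cdots O_H]$. Only the product $TO$ matters, and we may describe it in any of three ways:

- by its own entries, using $(M+m)H\varrho$ variables;
- by the entries of $O$ and $W_{\rm in}O$, using $(d+1+m)H\varrho$ variables;
- by the entries of $O$ and $W_{\rm in}$, using $(d+1)(H\varrho+m)$ variables.

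In each case, $TO$ has degree at most two in the variables. Use the first description if $M+m\le d$, and the cheaper of the other two otherwise. The number of variables is at most

$$2DH\varrho+2m\min(d,H\varrho)\le4P_O+4P_{\rm in}.$$

**The second MLP layer.** The $m$ columns of $UW_{\rm out}^\top$ lie in the range of $U$. They use at most $P_{\rm out}$ variables.

**Counting.** Let $Z(x)>0$ be the product of the $H$ softmax denominators. Each coordinate of $Z(x)TA(x)$ is a polynomial of degree at most $Hd+3$ in our variables. Since ReLU is positively homogeneous,

$$Z(x)\,UF(x)=Z(x)UA(x)+UW_{\rm out}^\top\,\sigma\big(Z(x)W_{\rm in}A(x)\big).$$

By Warren's theorem, the $m|Y|$ preactivations take at most $e^{O(\ell P)}$ sign patterns. For a fixed pattern, the scaled logits agree with fixed polynomials of degree at most $Hd+4$. There are at most $M^2|Y|$ differences of logits, and these again take at most $e^{O(\ell P)}$ sign patterns. Hence transformers of this shape realize at most $e^{O(\ell P)}$ prediction rules on $Y$, where a tie counts as no prediction.

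This collection of rules does not depend on the answers. By Hoeffding's inequality, a fixed rule has accuracy above $1/M+\eta$ with probability at most $e^{-2\eta^2|Y|}$. Take $\eta=C'\sqrt{\ell P/|Y|}$ and apply a union bound. ∎

## C Proofs for Section 6

*Proof of Corollary 1.* Since $M\ge d$, every nonempty $Y$ satisfies

$$d\big(H\min(d_h,v(Y))+m\big)\le P(Y)\le2P_{\rm tot}.$$

If $v(Y)\ge d_h$, then $P(Y)\ge P_{\rm tot}$. Otherwise, $|Y|\le v(Y)^2\le d\,v(Y)\le P(Y)/H\le P(Y)/\Lambda$. So $N\le P_{\rm tot}/\Lambda$ implies (1), with $I$ containing all four indices. The converse is Theorem 2 with $Y=X$. ∎

*Proof of Corollary 2.* Let the largest of the $k$ token sets have size $n$, so that $v(X)\le kn$. Each of its tokens lies in $N/n$ prompts. Therefore

$$|Y|\le v(Y)\frac Nn\le kN\frac{v(Y)}{v(X)}.$$

Also, $P_i(Y)=\min(A_i,B_iv(Y))\ge P_i(X)\,v(Y)/v(X)$. Thus (1) holds whenever

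$$kN\le\frac1\Lambda\sum_{i\in I}P_i(X).\tag{12}$$

The converse is Theorem 2 with $Y=X$.

If $v(X)\ge d$, then $P_O\le P_V=Hd\min(d_h,M+m)$. In this case $P_{\rm in}+P_{\rm out}$ is between one and two times $m\min(d,Hd_h+M)$. If $M\ge d$, then $P_V\le P_O$ and $P_{\rm in}\le P_{\rm out}$. This gives both formulas. ∎

*Proof of Corollary 3.* Here $\ell=O(\log d)$ and $P_V(X)=d^2$. For large $d$, Assumption 1 holds and (12) holds with $I=\{V\}$. Theorem 1 gives the first claim. With $m=0$ we have $D=2$, so $P(X)\le4d^{3/2}$. Theorem 2 gives the second claim. ∎

*Proof of Theorem 3.* The error of a model equals $\int_0^1\#\{x\in X_t\text{ not recalled}\}\,dt$.

For the lower bound, fix a maximizer $Y_t$ of $|Y|-\Lambda P(Y)$ in each of the at most $N$ distinct nonempty sets $X_t$. If the maximum is positive, then $|Y_t|>\Lambda P(Y_t)$. By Theorem 2 and a union bound, every model fails on at least $|Y_t|/4$ prompts of each such $Y_t$. This is at least a quarter of the maximum. Now integrate over $t$.

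For the upper bound, take the network of Lemma 1 with all four memories. Insert the prompts in order of decreasing $p$, and augment to a maximum flow after each insertion. An augmenting path never removes flow from a source edge, so a routed prompt stays routed. By (5) applied to $X_t$, the number of prompts of $X_t$ left unrouted is at most $\max_{Y\subseteq X_t}(|Y|-P(Y)/\Lambda)$.

The routed prompts satisfy the conclusion of Lemma 1, which is the only consequence of (1) used in Appendix A. They can therefore all be recalled. Integrating over $t$ completes the proof. ∎

*Proof of Corollary 4.* Let $p_1\ge p_2\ge\cdots$ be the sorted frequencies. For an integer $n$, we have $\int_0^1(|X_t|-n)_+\,dt=\sum_{j>n}p_j$. Theorem 3 and the bounds in the proof of Corollary 1 give

$$\frac14\sum_{j>\lceil2\Lambda P_{\rm tot}\rceil}p_j\ \le\ \mathcal E^*\ \le\sum_{j>\lfloor P_{\rm tot}/\Lambda\rfloor}p_j .$$

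Let $\mu=\min(\alpha,\beta)$. The first row or column of the table shows that $p_j\gtrsim j^{-\mu}$ for $j\le6\Lambda P_{\rm tot}$. On the other hand, $s^\alpha r^\beta\ge(sr)^\mu$, and at most $n(1+\log n)$ pairs have $sr\le n$. Hence $p_j\lesssim(\log(2j)/j)^\mu$ for all $j$. Summing these two bounds proves the claim. ∎
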